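\documentclass[letterpaper]{article}
\usepackage[round]{natbib}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{enumerate}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\expspace}{\textsc{ExpSpace}\xspace}
\newcommand{\frag}{\ensuremath{\mathrm{CRPQ}(a,A^*)}\xspace}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\lin}{\mathsf{in}}
\newcommand{\lout}{\mathsf{out}}
\newcommand{\Copy}{\mathsf{Copy}}
\newcommand{\Select}{\mathsf{Select}}
\newcommand{\Start}{\mathsf{BadStart}}
\newcommand{\Stuck}{\mathsf{Stuck}}
\newcommand{\Clash}{\mathsf{Clash}}
\newcommand{\ar}[1]{\xrightarrow{#1}}

\begin{document}
\title{A Short Hardness Proof for Containment of\\
Simple Conjunctive Regular Path Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

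\begin{abstract}
Containment of conjunctive regular path queries is \expspace-hard even if the
alphabet is fixed and every atom is a single label or the Kleene star of a set
of labels. We give a short proof of this theorem of Figueira, Godbole, Krishna,
Martens, Niewerth and Trautner. Its core is an inductive translation into such
queries of regular expressions with intersection whose stars are applied only to
sets of labels. The construction also yields hardness for queries of treewidth
at most three and, separately, for queries without directed cycles.
\end{abstract}

\section{Introduction}

Conjunctive regular path queries (CRPQs) are a standard way of searching for
patterns in graph databases and knowledge bases. A basic question about two such
queries is whether the answers to the first are always among the answers to the
second. This containment problem is \expspace-complete \citep{FLS98,CGLV00}.

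The regular expressions that users write tend to be very simple, which led
\citet{FGKMNT20} to classify the complexity of containment for restricted
expressions. Their main lower bound (Theorem~6.1, or Theorem~11 in the arXiv
version) says that the problem is already \expspace-hard for \frag, where every
atom has the form $a$ or $(a_1+\cdots+a_n)^*$.

The obstacle in proving this is that the right-hand query has to detect errors
in the encoding of a tiling, and the fragment has no union with which to list
them. The original proof describes more than a dozen families of errors by
union-free patterns. It combines them with one mechanism for disjunction. It
then needs a second mechanism, a ladder of mutually constrained variables, to
compare two addresses bit by bit.

\smallskip\noindent\textbf{Contribution.}
We give a shorter proof of the same theorem, based on two points.
\begin{enumerate}
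\item Union can be simulated by a gadget of constant size \emph{that can be
  nested}, both in itself and under concatenation and intersection. Its
  correctness is a short induction that does not mention tilings.
\item Once union is freely available, three kinds of error suffice. The
  description of each is essentially a Boolean formula about the first and last
  letters of a word. We need no list of malformed encodings and no special
  device for addresses.
\end{enumerate}
The only external result in the proof is the hardness of exponential corridor
tiling, from which the original proof also starts. We reuse ideas of
\citet{FGKMNT20}, a folklore encoding of disjunction \citep{GP03}, and the
classical use of intersection to compare addresses \citep{Hunt73,Furer80}.
Section~\ref{sec:related} says which idea comes from where.

The resulting queries also have simpler shapes. Their treewidth is at most three,
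where the original analysis gives nine. A small modification gives up the
treewidth bound but removes all directed cycles. This settles the case of DAGs
in a question raised by \citet{FGKMNT20}.

\paragraph{Organization}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:main} states the
results. Sections~\ref{sec:tilings} and~\ref{sec:queries} contain the whole proof
of the lower bound, and Section~\ref{sec:shapes} derives the refinements.
Sections~\ref{sec:related} and~\ref{sec:conclusions} cover earlier work and
remaining questions.

\section{Preliminaries}\label{sec:prelim}

A \textbf{knowledge base} $K$ is a finite directed graph with labeled edges. A
\textbf{CRPQ} $Q(\bar x)$ is a conjunction of \textbf{atoms} $y\ar{R}z$, where
$R$ is a regular expression, together with a tuple $\bar x$ of distinguished
variables. It is \textbf{Boolean} if $\bar x$ is empty. An \textbf{embedding} of
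$Q$ in $K$ maps variables to nodes so that, for each atom $y\ar{R}z$, some
possibly empty path with label in $L(R)$ leads from the image of $y$ to the image
of $z$. We write $K\models Q(\bar d)$ if some embedding maps $\bar x$ to
$\bar d$. We write $Q_1\subseteq Q_2$ if $K\models Q_1(\bar d)$ implies
$K\models Q_2(\bar d)$ for all $K$ and $\bar d$.

In \frag, each $R$ is a single label or has the form $A^*$ for a nonempty finite
set $A$ of labels. The notation $y\ar{aA^*}z$ abbreviates two atoms joined by a
fresh middle variable. When one query is used inside another, its
nondistinguished variables are replaced by fresh ones. Treewidth and cycles refer
to the graph whose nodes are the variables and whose edges are the atoms. A query
is a \textbf{DAG} if this graph has no directed cycle, and in particular no loop.

Let $\bB=\{0,1,\#,\$\}$. \textbf{Flat expressions} are generated by
\[
e \;\to\; \sigma \;\mid\; A^* \;\mid\; e\cdot e \;\mid\; e\cap e \;\mid\; e+e
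\qquad (\sigma\in\bB,\ \emptyset\neq A\subseteq\bB)
\]
and have the usual languages. We call $e$ \textbf{universal} if $L(e)=\bB^*$. An
unstarred set abbreviates the sum of its letters, $\varepsilon$ abbreviates
$0^*\cap1^*$, and $e^j$ is a concatenation of $j$ copies of $e$, with
$e^0=\varepsilon$.

An instance of \textbf{exponential corridor tiling} consists of a finite set $T$
of tiles, relations $H,V\subseteq T\times T$, tiles $t_I,t_F\in T$, and a number
$n\geq1$ in unary. A solution is a matrix of tiles with columns $0,\dots,2^n-1$
and any positive number of rows, such that
\begin{itemize}
\item the first row begins with $t_I$ and the last row ends with $t_F$;
\item each tile and the next one in its row form a pair in $H$; and
\item each tile and the next one in its column form a pair in $V$.
\end{itemize}
Deciding whether a solution exists is \expspace-complete
\citep[see][]{vEB97,CGLV00}.

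\section{Main Results}\label{sec:main}

Our main purpose is to reprove the following theorem.

\begin{theorem}[\citealp{FGKMNT20}]\label{thm:main}
Containment of \frag in \frag is \expspace-hard, even over a fixed alphabet.
\end{theorem}

We reduce tiling to non-universality of flat expressions
(Lemma~\ref{lem:tilings}), and universality to containment
(Lemma~\ref{lem:queries}). Since \expspace is closed under complement, the two
lemmas together prove the theorem. The construction also gives the following
refinements.

\begin{theorem}\label{thm:shapes}
Containment of Boolean \frag queries over a fixed alphabet is \expspace-hard
under each of the following restrictions, taken separately.
\begin{enumerate}[(a)]
\item The left query is fixed and has treewidth two, and the right query is a DAG
  of treewidth at most three.
\item Both queries are DAGs.
\end{enumerate}
\end{theorem}

All these problems are \expspace-complete, by the upper bound for arbitrary CRPQs
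\citep{FLS98,CGLV00}.

\section{From Tilings to Expressions}\label{sec:tilings}

We write a tiling as a sequence of cells, each holding a tile and a column
number. There is no need to classify malformed words. It is enough to require
that the first cell is right and that every cell, until the final one appears, is
followed by a suitable next cell.

\begin{lemma}\label{lem:tilings}
From a tiling instance one can compute in polynomial time a flat expression $E$
that is universal if and only if the instance has no solution.
\end{lemma}

\begin{proof}
Rename the tiles so that $T\subseteq\{0,1\}^m$, with $m=|T|$. For $t\in T$ and
$0\leq i<2^n$, the \emph{cell} $c(t,i)$ is the word of length $\ell=m+n+1$
consisting of $t$, the $n$ bits of $i$, and a marker. The marker is $\$$ if
$i=2^n-1$ and $\#$ otherwise. A \emph{successor} of $c(t,i)$ is a cell
$c(t',(i+1)\bmod 2^n)$ such that $(t,t')\in H$ or $i=2^n-1$. Let $c_I=c(t_I,0)$
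and $c_F=c(t_F,2^n-1)$, and consider three languages over $\bB$:
\begin{itemize}
\item $\Start$, the words that do not begin with $c_I$;
\item $\Stuck$, the words that begin with a cell $c\neq c_F$, but not with $cc'$
  for any successor $c'$ of $c$;
\item $\Clash$, the words that begin with $c(t,i)$ and end with $c(t',i)$, for
  some $i$ and some $(t,t')\notin V$.
\end{itemize}
With $\bD=\{0,1,\#\}$, we put
\[
E \;=\; \Start \;+\; \bB^*\,\Stuck \;+\;
\bB^*\,\bigl(\Clash\,\cap\,\bD^*\,\$\,\bD^*\,\bB^{\ell}\bigr)\,\bB^* .
\]

\emph{Size.}
Each of the three languages is defined by a Boolean formula of polynomial size
over tests ``the $j$-th letter from the left (or right) exists and is $\sigma$'',
with $j\leq2\ell$. Indeed, conditions on tiles are disjunctions over tiles or
pairs of tiles. The marker depends only on whether all column bits are $1$.
Column numbers are compared bit by bit, and $i'=(i+1)\bmod2^n$ holds if and only
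if $i$ and $i'$ differ in exactly those bits below which $i$ has only ones.

Push all negations down to the tests. A test from the left and its negation are
expressed by
\[
\bB^{j-1}\sigma\,\bB^*
\qquad\text{and}\qquad
(\bB+\varepsilon)^{j-1}+\bB^{j-1}(\bB\setminus\{\sigma\})\,\bB^*,
\]
and tests from the right by the mirror images. Replacing $\wedge$, $\vee$, true
and false by $\cap$, $+$, $\bB^*$ and $0\cap1$ gives flat expressions for the
three languages in polynomial time.

\emph{Correctness.}
A \emph{chain} is a word $c_0\cdots c_r$ in which $c_0=c_I$, $c_r=c_F$, and each
$c_{j+1}$ is a successor of $c_j$. Chains are precisely the row-by-row listings of
the matrices that meet all requirements except possibly those on $V$.

Every occurrence of a cell in a chain is one of the $c_j$, because all cells have
length $\ell$ and the marker is their only letter that is not a bit. Moreover, if
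$c_j$ and $c_{j'}$ have the same column and $j\leq j'$, then
$c_j\cdots c_{j'-1}$ contains exactly $(j'-j)/2^n$ occurrences of $\$$. So a chain
has a factor in $\Clash\cap\bD^*\$\bD^*\bB^\ell$ if and only if the tiles of some
$c_j$ and $c_{j+2^n}$ form a pair outside $V$.

It follows that the chain of a solution belongs to none of the three summands of
$E$. Conversely, let $w\in\bB^*\setminus L(E)$. Then $w$ begins with $c_I$, and
every occurrence in $w$ of a cell other than $c_F$ is followed by a successor. As
$w$ is finite, some prefix of $w$ is a chain. This chain has no factor in
$\Clash\cap\bD^*\$\bD^*\bB^\ell$, so it lists a solution.
\end{proof}

\section{From Expressions to Queries}\label{sec:queries}

Concatenation and intersection are built into CRPQs, so only union needs an idea.

\paragraph{Parking an alternative.}
The left query will describe a path that spells an arbitrary word, next to a node
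$p$ with a loop for every label. Any query can be satisfied by \emph{parking} it,
that is, by mapping all its variables to $p$. To simulate $e_1+e_2$ between $x$
and $y$, we give each $e_k$ its own copies of $x$ and $y$. One gadget says that a
copy lying on the path equals its original. Another says that, if $x$ lies on the
path, then so does one of its two copies. The gadgets can be parked like any other
query, and this is why the simulation can be nested.

\begin{lemma}\label{lem:queries}
There is a fixed query $Q_1\in\frag$ such that, from a flat expression $e$, one
can compute in polynomial time a query $Q_e\in\frag$ with $Q_1\subseteq Q_e$ if
and only if $e$ is universal. All these queries use the same nine labels.
\end{lemma}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=latex,
  v/.style={circle,draw,inner sep=1pt,minimum size=6mm}]
\node[v] (x) at (0,0) {$x$};
\node[v] (y) at (6,0) {$y$};
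\node[v] (p) at (0,-2.4) {$p$};
\node[v] (g1) at (-2.4,-1.2) {$g_1$};
\node[v] (g2) at (2.4,-1.2) {$g_2$};
\path[->]
 (x) edge node[above] {$\bB^*$} (y)
 (x) edge node[left] {$\lin$} (p)
 (p) edge[bend right=25] node[below right] {$\lout$} (y)
 (p) edge[loop below] node {every $\sigma\in\bA$} (p)
 (g1) edge node[above left] {$a_0,a_1$} (x)
 (g1) edge node[below left] {$a_2$} (p)
 (g2) edge node[above right,pos=.4] {$a_0,a_2$} (x)
 (g2) edge node[above left,pos=.4] {$a_1$} (p);
\end{tikzpicture}
\caption{The query $Q_1$. A list of labels stands for one atom per label.}
\label{fig:q1}
\end{figure}

\begin{proof}
Let $\bA=\bB\cup\{\lin,\lout,a_0,a_1,a_2\}$. The left query, drawn in
Figure~\ref{fig:q1}, is
\begin{align*}
Q_1(x,y)\leftarrow{}& x\ar{\bB^*}y \;\wedge\; x\ar{\lin}p \;\wedge\;
  p\ar{\lout}y \;\wedge \bigwedge_{\sigma\in\bA}p\ar{\sigma}p\\
&\wedge \bigwedge_{k=1,2}\bigl(g_k\ar{a_0}x\;\wedge\; g_k\ar{a_k}x
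  \;\wedge\; g_k\ar{a_{3-k}}p\bigr).
\end{align*}
For $w\in\bB^*$, let $K_w$ be the knowledge base obtained from $Q_1$ by replacing
the first atom with a path that spells $w$. We call the nodes $0,\dots,|w|$ of
this path \emph{positions}, so that $x$ becomes $0$ and $y$ becomes $|w|$. The
label of the path from $i$ to $j\geq i$ is denoted by $w[i,j]$.

Clearly $K_w\models Q_1(0,|w|)$. Also, any embedding of $Q_1$ in a knowledge base
$K$ extends to a map from some $K_w$ to $K$ that preserves labeled edges, and such
maps carry embeddings to embeddings. Hence, for every query $Q(x,y)$,
\begin{equation}\label{eq:canonical}
Q_1\subseteq Q
\quad\text{if and only if}\quad
K_w\models Q(0,|w|)\text{ for all }w\in\bB^*.
\end{equation}

\emph{The gadgets.}
We define
\begin{align*}
\Copy(x,x')&\leftarrow u\ar{\bB^*}x\;\wedge\; x\ar{\bB^*}v\;\wedge\;
   u\ar{\lin^*}x'\;\wedge\; x'\ar{\lout^*}v,\\
\Select(x,x_1,x_2)&\leftarrow g\ar{a_0\bB^*}x\;\wedge\; g\ar{a_1\bB^*}x_1
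   \;\wedge\; g\ar{a_2\bB^*}x_2 .
\end{align*}
Fix $w$. From a position $i$ of $K_w$, the $\bB^*$-paths reach exactly the
positions $j\geq i$, and from $p$ they reach only $p$. For every position $i$ and
all nodes $d,d_1,d_2$ of $K_w$, we obtain the following.
\begin{itemize}
\item[(C)] \emph{$\Copy(d,i)$ holds if and only if $d=i$. Moreover, $\Copy(i,p)$
  holds.}

  No $\lin$-edge enters a position and no $\lout$-edge leaves one. So
  $\Copy(d,i)$ forces $u=v=i$, and then says that $d$ is a position with
  $i\leq d\leq i$. For $\Copy(i,p)$, take $u=0$ and $v=|w|$.

\item[(S)] \emph{$\Select(i,d_1,d_2)$ holds if and only if one of $d_1,d_2$ is a
  position and the other is $p$.}

  The first conjunct holds exactly when $g$ is $g_1$ or $g_2$. From $g_k$, the
  $a_k\bB^*$-paths reach exactly the positions, and the $a_{3-k}\bB^*$-paths
  reach exactly $p$.
\end{itemize}

\emph{The translation.}
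If $e$ is $\sigma$ or $A^*$, then $Q_e(x,y)$ is the atom $x\ar{e}y$. Otherwise,
\begin{align*}
Q_{e_1\cdot e_2}(x,y)&\leftarrow Q_{e_1}(x,z)\wedge Q_{e_2}(z,y),\\
Q_{e_1\cap e_2}(x,y)&\leftarrow Q_{e_1}(x,y)\wedge Q_{e_2}(x,y),\\
Q_{e_1+e_2}(x,y)&\leftarrow \Select(x,x_1,x_2)\\
&\qquad\wedge\bigwedge_{k=1,2}\bigl(\Copy(x,x_k)\wedge\Copy(y,y_k)
   \wedge Q_{e_k}(x_k,y_k)\bigr).
\end{align*}
Each operator adds a bounded number of atoms, so $Q_e$ has linearly many. We show
by induction on $e$ that, for every position $i$ and every node $d$,
\begin{equation}\label{eq:invariant}
K_w\models Q_e(i,d)
\iff
d\text{ is a position, } d\geq i,\text{ and } w[i,d]\in L(e).
\end{equation}
For atoms this holds because the only $\bB$-labeled edges that leave positions
are those of the path. For concatenation and intersection it is immediate from
the induction hypothesis. Now let $e=e_1+e_2$.

Take an embedding with $x=i$ and $y=d$. By (S), some $x_k$ is a position, and by
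(C) it is $i$. By induction, $y_k$ is a position $j\geq i$ with
$w[i,j]\in L(e_k)$. Applying (C) to $\Copy(y,y_k)$ gives $d=j$.

Conversely, let $d\geq i$ be a position with $w[i,d]\in L(e_k)$. By induction we
can embed $Q_{e_k}$ with $(x_k,y_k)=(i,d)$. Map all variables of the other
subquery $Q_{e_{3-k}}(x_{3-k},y_{3-k})$ to $p$, where the loops satisfy its atoms.
All gadgets then hold by (C) and (S).

This proves \eqref{eq:invariant}. In particular, $K_w\models Q_e(0,|w|)$ if and
only if $w\in L(e)$, and the lemma follows from \eqref{eq:canonical}.
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete.

\section{Restricted Shapes}\label{sec:shapes}

For Theorem~\ref{thm:shapes} we first make the queries Boolean. Add the atom
$x\ar{\star}y$ to both $Q_1$ and $Q_e$, for a new label $\star\notin\bA$, and make
all variables nondistinguished. Call the results $P_1$ and $P_2$. From now on,
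$K_w$ also has the edge $(0,\star,|w|)$. This is its only $\star$-edge, so every
embedding of $P_2$ maps $(x,y)$ to $(0,|w|)$. As before, $P_1\subseteq P_2$ if and
only if $P_2$ embeds in every $K_w$, that is, if and only if $e$ is universal.

\begin{proof}[Proof of Theorem~\ref{thm:shapes}(a)]
The query $P_1$ is fixed. It has a tree decomposition with bags $\{x,p,y\}$,
$\{x,p,g_1\}$ and $\{x,p,g_2\}$.

We construct inductively a decomposition of $Q_e$ with bags of size at most four
and a root bag containing $x$ and $y$. Such a decomposition also covers $P_2$. An
atom needs a single bag. For concatenation and intersection, put the two given
decompositions below a root $\{x,y,z\}$ or $\{x,y\}$, respectively. For union,
take the root $\{x,y,g\}$. For each $k$, attach to it a branch consisting of
$\{x,y,g,x_k\}$, then $\{x,y,x_k,y_k\}$, and then the decomposition of $Q_{e_k}$.
Every remaining gadget variable has just two neighbors. These already share a
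bag, so the variable can be placed in a new leaf of size three.

To see that $P_2$ is a DAG, note that the gadget variables $u$ and $g$ have no
incoming atoms and that $v$ has no outgoing atoms. The middle variables of
$\Select$ can be entered only from $g$. Thus no gadget atom lies on a directed
cycle. By a direct induction, the variables of $Q_e$ can be ordered with $x$ first
and $y$ last so that all other atoms point forward. The atom $x\ar{\star}y$ then
points forward too.
\end{proof}

The only cycles of $P_1$ are the loops at $p$. Since $P_2$ is a DAG, we can unroll
them.

\begin{proof}[Proof of Theorem~\ref{thm:shapes}(b)]
Let $z_1,\dots,z_M$ be the variables of $P_2$ in topological order. Obtain $P_1'$
from $P_1$ by replacing $p$ with $p_1,\dots,p_M$. Each $p_j$ inherits all atoms
between $p$ and other variables, and the loops are replaced by the atoms
$p_i\ar{\sigma}p_j$ for all $i<j$ and $\sigma\in\bA$. The order
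$g_1,g_2,x,p_1,\dots,p_M,y$ shows that $P_1'$ is a DAG. Define $K_w'$ from $P_1'$
as $K_w$ is defined from $P_1$. It suffices to show that $P_2$ embeds in $K'_w$ if
and only if it embeds in $K_w$.

Collapsing all $p_j$ to $p$ turns an embedding in $K_w'$ into one in $K_w$.
Conversely, take an embedding in $K_w$ and move each $z_j$ that is mapped to $p$
to $p_j$. Consider an atom $z_i\ar{R}z_j$, so that $i<j$. If both its ends were at
$p$, then $R\neq\star$, and one edge from $p_i$ to $p_j$ satisfies it. Otherwise a
shortest path witnessing the atom in $K_w$ visits $p$ at most once. Replacing this
visit, if any, with the appropriate copy of $p$ gives a witness in $K_w'$.
\end{proof}

\section{Related Work}\label{sec:related}

The closest work is that of \citet{FGKMNT20}, whose proof of
Theorem~\ref{thm:main} is the only earlier one we know. It builds on the tiling
reduction of \citet{CGLV00}. We take from it the use of a single $\bB^*$-atom to
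produce the word, and of nodes with loops to absorb unused patterns. Our $\Copy$
gadget is a variant of their way of tying two variables together by reachability
constraints in both directions. The difference is that they apply these devices
to particular patterns, whereas we use them in an induction over all flat
expressions. They also ask about the complexity when one of the queries is a path
or a DAG, and Theorem~\ref{thm:shapes} answers this for DAGs.

The $\Select$ gadget adapts a folklore method for removing disjunction from
conjunctive queries, in which the database stores the truth table of OR together
with dummy facts. See \citet{GP03} and \citet[Appendix~E]{ABBV18}. In that method
the facts usually carry a truth value as an extra argument. We cannot annotate the
inner nodes of the path in this way, so we represent truth by reachability from
position $0$.

Exponential space lower bounds for regular expressions with intersection go back
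to \citet{Hunt73} and \citet{Furer80}. Lemma~\ref{lem:tilings} is a version of
this classical result, and we claim no novelty for its underlying idea. We proved
it in full because we need stars to be applied only to sets of letters.

\citet{Figueira20} shows that containment is \expspace-hard for very simple
shapes, namely one atom on the left and parallel atoms on the right.
\citet{FMR25} use a variant of that result in their study of query minimization.
Both allow arbitrary regular languages in the atoms, so neither result gives
Theorem~\ref{thm:main} directly.

\section{Conclusions and Further Work}\label{sec:conclusions}

We have shown that, next to a fixed left query, \frag can simulate all flat
expressions with linearly many atoms. This reduces the \expspace lower bound for
containment to a standard argument about words, and it shows that the bound does
not depend on directed cycles. Our construction leaves two questions untouched.
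\begin{itemize}
\item Unrolling the loops gives the left query unbounded treewidth. Is the problem
  still \expspace-hard if both queries are DAGs of bounded treewidth?
\item The gadgets use nodes outside the path that spells the word. What is the
  complexity if the left query is itself a directed path, as asked by
  \citet{FGKMNT20}?
\end{itemize}

\end{document}
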